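\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\zero}{\mathbf{0}}

\title{An Exact Lower Bound on the Variables in\\ Resolution-Preserving Summaries of Field-Update Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path-merging symbolic executor replaces a branching region by one constraint, its summary. Java Ranger's Field SSA transformation, recently formalized and proved sound, can introduce quadratically many merge variables, although sound summaries of linear size exist. Soundness alone does not tell us whether a smaller summary serves the solver equally well.

We settle this question for bit-level resolution and for field-update regions: call-free, write-only regions with concrete references, whose guards and stored values are independent inputs. Let Field SSA create $M$ merge variables for such a region. There are queries about $k$ independent instantiations of the region that have polynomial-length refutations with the Field SSA summary, but need length $\exp(\Omega(k^{1/4}/M))$ with \emph{every} CNF summary of the region that has fewer than $M$ non-input variables. A summary with exactly $M$ such variables avoids an exponential loss only if they are the merge variables, up to negation. Encoding the instantiations jointly cannot save a constant fraction either, provided each variable depends on at most $k^{1/20}$ of them. The hard queries are worst-case constructions. They also give an exact criterion for when one circuit encoding can replace another without a superpolynomial loss.
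\end{abstract}

\section{Introduction}

Symbolic execution reduces questions about a program to queries for a constraint solver. Path merging cuts the number of queries by describing all paths through a region in one summary~\cite{veritesting,javaranger}. Hussein et al.~\cite{source} formalized the transformations by which Java Ranger (JR) builds its summaries. They proved them sound for a simplified Java, conditional on termination of the summarization loop.

Their Field SSA transformation eliminates heap accesses. After each conditional it creates one \emph{merge variable} for every field written inside that conditional, so a region with $n$ statements can receive about $n^2/4$ of them. This looks like an easy place to improve the pipeline, since classical predication summarizes the same writes with at most $2n$ variables.

However, a summary is built before the executor knows what it will ask about it, and it is instantiated again each time the region is reached. A smaller summary is a safe replacement only if it does not turn easy queries into infeasible ones. We ask how many variables a safe replacement needs. We measure a query by the length of its shortest resolution refutation. This length bounds from below the work of a clause-learning solver that adds no variables, and such a solver matches it up to a polynomial when its decisions and restarts are ideal~\cite{bks,pd}.

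The answer is that no variable can be saved. Our results hold for every \emph{field-update region}: a region built from conditionals and writes to concrete references, in which each guard and each stored value is a separate input. Let Field SSA create $M$ merge variables for the region.
\begin{itemize}
\item Every summary with fewer than $M$ non-input variables is exponentially worse than JR's on some queries about many independent instantiations. The summary may contain any number of clauses, and its variables may mean anything. One family of queries defeats all such summaries (Theorem~\ref{thm:main}).
\item Suppose $k$ instantiations are encoded together with at most $(1-\varepsilon)kM$ non-input variables, each depending on at most $k^{1/20}$ instantiations. For a fixed region and fixed $\varepsilon>0$, some query that is easy for JR then needs length $\exp(\Omega(k^{1/8}))$ (Theorem~\ref{thm:joint}).
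\item One circuit summary can safely replace another exactly when every literal of the old one is a disjunction of literals of the new one (Theorem~\ref{thm:criterion}). As a consequence, JR's choice of $M$ variables is unique up to negation (Corollary~\ref{cor:unique}).
\end{itemize}

Section~\ref{sec:overview} illustrates the problem, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines regions, summaries and queries. Section~\ref{sec:queries} constructs the hard queries, and Section~\ref{sec:merges} shows that one variable cannot stand in for two merges. Section~\ref{sec:bounds} combines these into the theorems. Section~\ref{sec:case} applies them to predication.

\section{Overview}\label{sec:overview}

Consider the following region, where \texttt{r} is a concrete reference whose fields initially hold $o_1$ and $o_2$.
\begin{verbatim}
    if (c1) { if (c2) { r.f = x1; r.g = x2; } }
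\end{verbatim}
Write $\gamma(c,a,b)$ for the value that is $a$ if $c$ holds and $b$ otherwise. After Field SSA and linearization, and with copies removed, JR's summary is
\[
t_1=\gamma(c_2,x_1,o_1),\quad t_2=\gamma(c_2,x_2,o_2),\quad
y_1=\gamma(c_1,t_1,o_1),\quad y_2=\gamma(c_1,t_2,o_2).
\]
Predication obtains the same final values with one variable fewer:
\[
a=c_1\wedge c_2,\qquad y_1=\gamma(a,x_1,o_1),\qquad y_2=\gamma(a,x_2,o_2).
\]

Suppose the region runs on many objects. With the first summary, one clause can say that $t_1$ holds in at least one of the runs. With the second, no literal implies $t_1$, so no clause says this. We construct queries whose short refutations depend on such clauses.

A different small summary might express $t_1$ as a disjunction of unrelated literals, and might reuse these literals for other merges. To exclude this, we give each merge an input on which only that merge, and possibly some nested inside it, are true. These inputs force a separate variable for each merge.

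\section{Related Work}\label{sec:related}

That merging can move cost from exploration to the solver is well known in practice. Kuznetsov et al.~\cite{kuznetsov} estimate this cost to decide which states to merge. Veritesting~\cite{veritesting} and JR~\cite{javaranger} summarize regions statically. The quadratic worst case of SSA form is classical~\cite{cytron}, and so is the linear alternative of guarding each assignment by its path condition~\cite{allen,cbmc}. Hussein et al.~\cite{source} study the correctness of summaries and do not bound their size or their cost to the solver.

Lower bounds for CNF encodings commonly assume either correctness alone or a prescribed strength of unit propagation. Recent examples of the first kind are due to Krapivin et al.~\cite{krapivin} and Przybocki et al.~\cite{przybocki}. Bessiere et al.~\cite{bessiere} obtain bounds of the second kind from monotone circuits. Neither assumption can yield our bound: Section~\ref{sec:case} gives regions with quadratically many merges and a linear-size, propagation-complete summary.

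The closest results separate particular vocabularies. Segerlind, Buss and Impagliazzo~\cite{sbi} show that allowing longer conjunctions inside clauses shortens proofs exponentially. Hwang and Mitchell~\cite{hwang} separate two forms of resolution for variables with large domains. Yolcu and Heule~\cite{yolcu} use guarded extension variables to separate proof systems. So it is known that deleting definitions can be costly. Our theorems quantify over all replacement definitions and determine how many are needed. We know of no earlier bound of this kind.

Several ingredients are borrowed. Our queries are built on the graph ordering principle~\cite{sbi}, with St{\aa}lmarck's short refutation~\cite{stalmarck}. Its width argument follows Bonet and Galesi~\cite{bonet} and Ben-Sasson and Wigderson~\cite{bw}. Removing wide clauses by a random restriction is standard~\cite{beame}. The counting step is a fooling-set argument for a set basis problem~\cite{stockmeyer}. What we add is a restriction tailored to an arbitrary encoding, the exact count for Field SSA, and the extension to joint encodings.

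\section{Regions, Summaries and Queries}\label{sec:model}

\subsection{Supported Regions}

We use the following fragment of the intermediate language of~\cite{source}:
\[
s ::= \mathit{skip}\ \mid\ \mathit{put\_field}(r,f,x)\ \mid\ s_1;s_2\ \mid\ \mathit{if}\ c\ \mathit{then}\ s_1\ \mathit{else}\ s_2 .
\]
Each reference $r$ is concrete, and a pair $\ell=(r,f)$ is a \emph{location}. All values are Boolean; a $w$-bit field counts as $w$ locations. In a \emph{field-update region}, every conditional has its own guard variable and every put has its own stored variable. Let $n$ be the number of conditionals and puts.

The \emph{inputs} are the guards and the \emph{data inputs}, namely the stored variables and the initial values of the written locations. An assignment to all of them is also called an input, and $\zero$ is the all-zero input. The \emph{outputs} are the final values of the written locations.

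\subsection{The Field SSA Summary}

We restate the rules \texttt{field-put}, \texttt{field-comp} and \texttt{field-if-1} of~\cite{source}, identifying a temporary that merely copies a variable with that variable. The transformation carries a map $P$ from locations to variables, starting from the initial values. A put of $x$ to $\ell$ sets $P(\ell)$ to $x$. At a conditional $u$ with guard $c_u$, both branches start from the current map and produce maps $P_1$ and $P_2$. For every location $\ell$ written inside $u$, the transformation emits
\[
t_{u,\ell}=\gamma\bigl(c_u,P_1(\ell),P_2(\ell)\bigr)
\]
and sets $P(\ell)$ to $t_{u,\ell}$. The outputs are the entries of the final map. Linearization conjoins all these equations, so each $t_{u,\ell}$ is a function of the input, whether or not $u$ is reached.

We call $\tau=(u,\ell)$ a \emph{merge} and let $M$ be the number of merges. We assume $M\ge1$. Clearly $M\le n^2$.

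\subsection{Arbitrary Summaries}

\begin{defn}
A \emph{summary} of a region is a CNF over its inputs, its outputs and any further variables, whose satisfying assignments, projected to the inputs and outputs, form the input--output relation of the region. Its \emph{cost} is its number of non-input variables.
\end{defn}

For each summary we fix a \emph{witness}, which selects one satisfying assignment for every input. Through the witness, every literal is a Boolean function of the input. Statements such as ``$L$ is true at $p$'' and ``$L$ implies $t$'' refer to these functions. A summary is \emph{functional} if it has only one witness.

In a \emph{circuit summary}, the non-input variables are the gates of a circuit of fan-in at most three, and each gate contributes a CNF for its defining equation. Circuit summaries are functional. We write $J$ for the circuit summary produced by Field SSA. Its cost is $M$.

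Now take $k$ copies of the region with disjoint variables. A \emph{joint summary} is a summary of all copies together. It is \emph{$q$-local} if, under its witness, each variable depends on the inputs of at most $q$ copies. Renaming a summary $E$ once per copy, as JR does for repeated visits, gives the $1$-local joint summary $E^k$.

\subsection{Queries and Refutations}

A \emph{query} is a CNF over the inputs and outputs of the copies and variables of its own. Each line of a resolution derivation is an initial clause, a tautology, a weakening of an earlier line, or a resolvent of two earlier lines. We write $\Res(F)$ for the least number of lines in a refutation of $F$. We use three standard facts.
\begin{description}
\item[(R1)] Assigning values to variables does not increase $\Res$.
\item[(R2)] If literals from a clause $A$ are added to some initial clauses, a refutation becomes a derivation of $A$ that is at most a constant factor longer.
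\item[(R3)] Suppose a decision tree starts from the partial assignment falsifying a clause $A$, and each of its leaves falsifies an initial clause. Then $A$ has a derivation of length linear in the size of the tree.
\end{description}

\begin{defn}
A summary $E$ is \emph{exponentially worse} than a summary $\Gamma$ if, for all large $k$, there is a query $C_k$ of size $k^{O(1)}$ with
\[
\Res(\Gamma^k\wedge C_k)\le k^{O(1)}\qquad\text{and}\qquad \Res(E^k\wedge C_k)\ge\exp(\Omega(k^{1/4})).
\]
The constants may depend on $E$ and $\Gamma$.
\end{defn}

This is a worst-case notion, and two summaries can each be exponentially worse than the other.

\section{Construction of the Hard Queries}\label{sec:queries}

Fix a circuit summary $\Gamma$ with $v$ variables, a number $k$ of copies, an integer $N\ge2$ and a number $D\ge 1$.

\begin{defn}\label{def:probe}
A \emph{probe} $i$ consists of
\begin{itemize}
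\item a set $B_i$ of copies, its \emph{block}, with a distinguished copy $r_i\in B_i$;
\item a literal $t_i$ of $\Gamma$ in copy $r_i$;
\item an assignment $p_i$ to the inputs of $B_i$ at which $t_i=1$;
\item a nonempty set $Z_i$ of at most $D$ assignments to these inputs, at all of which $t_i=0$.
\end{itemize}
A \emph{probe family} consists of $2N^4$ probes with disjoint blocks. A joint summary $E$ is \emph{blind} to the family if the following hold once all copies outside the blocks receive the input $\zero$.
\begin{description}
\item[(B1)] Every variable of $E$ depends on at most one block.
\item[(B2)] Every literal of $E$ that depends on $B_i$ and is true at $p_i$ is true at some member of $Z_i$.
\end{description}
\end{defn}

Let $V$ be the vertex set of the $N\times N$ grid, with adjacency $\sim$. The graph ordering principle has a variable $z_{ab}$, read as ``$a$ precedes $b$'', for each $(a,b)\in V^2$. Its \emph{axioms}, for $a,b,c\in V$, are
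\[
\neg z_{aa},\qquad \neg z_{ab}\vee\neg z_{bc}\vee z_{ac},\qquad \bigvee_{a\sim b}z_{ab}.
\]
The last says that $b$ is not a local minimum. Each axiom has at most four variables.

Given a probe family, give each pair $(a,b)$ two probes $i,j$ of its own, and read $z_{ab}$ as $t_i\vee t_j$. Let $X_i$ be the set of inputs that copy $r_i$ receives under the members of $\{p_i\}\cup Z_i$. The \emph{query of the family} has two kinds of clauses.
\begin{enumerate}
\item Fix an order on the input bits of each copy $r_i$. For every minimal prefix that cannot be extended to a member of $X_i$, include the clause excluding that prefix.
\item Each axiom involves at most eight probes. For every choice of a member of $X_i$ for each of them under which the axiom is false, include the clause excluding that choice.
\end{enumerate}
This query mentions only inputs, has size $(NDv)^{O(1)}$, and is defined without reference to $E$.

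\subsection{The Query is Easy for the Circuit Summary}

\begin{lem}[Short Refutation]\label{lem:easy}
If $C$ is the query of a probe family, then $\Res(\Gamma^k\wedge C)\le(NDv)^{O(1)}$.
\end{lem}

\begin{proof}
First we refute the axioms. Number the vertices $1,\dots,N^2$ and let $A_{m,b}=\bigvee_{a\le m}z_{ab}$. For $m=N^2$, each $A_{m,b}$ is a weakening of an axiom. Suppose $A_{m,b}$ is available for all $b\le m$. Resolving $A_{m,m}$ with $\neg z_{mm}$ gives $A_{m-1,m}$. For $b<m$, resolve this clause in turn with
\[
\neg z_{am}\vee\neg z_{mb}\vee z_{ab}\qquad(a=1,\dots,m-1)
\]
to obtain $\neg z_{mb}\vee A_{m-1,b}$. Resolving with $A_{m,b}$ gives $A_{m-1,b}$. At $m=1$ we reach the empty clause $A_{0,1}$. This refutation has $O(N^6)$ lines, each with at most two negative literals.

Next substitute $t_i\vee t_j$ for each $z_{ab}$. Every line becomes a conjunction of at most four clauses. Each clause of a substituted resolvent follows in two steps from clauses of the form $A\vee t_i\vee t_j$, $A'\vee\neg t_i$ and $A'\vee\neg t_j$. So the substituted axioms have a refutation of length $O(N^6)$.

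It remains to derive each non-tautological clause $A$ of a substituted axiom. Start from the assignment falsifying $A$. For each of the at most eight copies $r_i$ involved, ask for the unassigned input bits in order, and then for the unassigned gates in topological order. Stop as soon as a clause of $\Gamma^k\wedge C$ is false.

On a branch that has not stopped, the input bits extend to members of the sets $X_i$, and the value of each gate is determined by earlier values. So at most $(D+1)^8$ branches are alive at any depth, and the depth is at most $8v$. No branch survives to the end: all gates would have their correct values, the axiom would be false, and a clause of the second kind would be false too. Now apply (R3).
\end{proof}

\subsection{The Query is Hard for Blind Summaries}

\begin{lem}[Long Refutation]\label{lem:hard}
If a joint summary $E$ is blind to a probe family with query $C$, then
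\[
\Res(E\wedge C)\ge\exp\bigl(N/(12D)\bigr).
\]
\end{lem}

\begin{proof}
Suppose there is a shorter refutation. We first restrict it so that each line depends on few variables $z_{ab}$, and then show that this is impossible.

\emph{The restriction.} Give the input $\zero$ to all copies outside the blocks. Independently for each pair $(a,b)$, choose one of its two probes uniformly at random to be \emph{live}, and call the other \emph{dead}. The block of a dead probe $j$ receives a uniformly random member of $Z_j$. The block of a live probe $i$ receives $p_i$ if $z_{ab}=1$, and a fixed member of $Z_i$ otherwise.

Once the random choices are made, each $z\in\{0,1\}^{V\times V}$ determines an input. The witness extends it to an assignment $\alpha(z)$ satisfying $E$. At this input, $t_i\vee t_j=z_{ab}$ for every pair.

Call a literal of $E$ \emph{relevant} to $(a,b)$ if, for one of the two probes $i$ of this pair, it depends on $B_i$ and is true at some member of $\{p_i\}\cup Z_i$. By (B1), its value under $\alpha(z)$ then depends only on $z_{ab}$. A literal relevant to no pair has a value independent of $z$.

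By (B2), a relevant literal is true at some member of $Z_i$. With probability at least $1/(2D)$, probe $i$ is dead and receives that member, so the literal is true for all $z$. A line with relevant literals for at least $N/6$ pairs is therefore true for all $z$, except with probability at most
\[
\bigl(1-1/(2D)\bigr)^{N/6}\le\exp\bigl(-N/(12D)\bigr).
\]
By the union bound, we can fix the choices so that the value of every line under $\alpha(z)$ depends on fewer than $N/6$ variables $z_{ab}$.

\emph{A line of intermediate strength.} Identify a strict linear order of $V$ with its vector $z$. Call it \emph{$b$-critical} if $b$ is its only local minimum in the grid. Sorting by distance from $b$ gives such an order. For a line $A$, let
\[
U(A)=\{b\in V:\ \alpha(z)\text{ falsifies }A\text{ for some $b$-critical order }z\}.
\]
This set is empty for tautologies, for clauses of $E$, and for query clauses of the first kind. If $\alpha(z)$ falsifies a clause of the second kind, then $z$ falsifies its axiom. A $b$-critical order falsifies only the axiom saying that $b$ is not a local minimum. Hence $|U(A)|\le1$ for all initial clauses.

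The set of a derived line lies in the union of the sets of its premises, and the set of the empty clause is $V$. Let $A$ be the first line with $|U(A)|\ge N^2/3$, and put $U=U(A)$. Since $N^2/3>1$, this line is derived, so $|U|<2N^2/3$.

\emph{The contradiction.} At least $N/3$ vertices outside $U$ have a neighbor in $U$. Indeed, call a row or column \emph{mixed} if it meets both $U$ and its complement; each mixed row or column contains such a vertex. If one row lies inside $U$ and another outside, all $N$ columns are mixed. Otherwise the mixed rows cover $U$ or cover its complement, so there are at least $N/3$ of them.

The variables on which $A$ depends mention fewer than $N/3$ vertices. So some unmentioned vertex $a\notin U$ has a neighbor $b\in U$. Take a $b$-critical order that falsifies $A$, and move $a$ to the front. The line $A$ stays false. The vertex $b$ now has an earlier neighbor, and every vertex other than $a$ and $b$ keeps the earlier neighbor that it had. The new order is thus $a$-critical, which contradicts $a\notin U$.
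\end{proof}

\section{Independence of the Merge Variables}\label{sec:merges}

Fix a field-update region. For merges $\sigma=(u',\ell')$ and $\tau=(u,\ell)$, write $\sigma\preceq\tau$ if $\ell'=\ell$ and $u'$ equals $u$ or is nested inside it. This is a partial order.

Once the guards are fixed, $t_{u,\ell}$ equals one data input, which we call its \emph{source}. The source is the initial value of $\ell$, or the variable of a put to $\ell$ that lies before $u$ or in the selected branch of $u$. In particular, all merge variables are $0$ when all data inputs are $0$.

\subsection{Each Merge can be Isolated}

\begin{lem}[Isolating Inputs]\label{lem:isolate}
For every merge $\tau=(u,\ell)$ there are inputs $p_\tau,p'_\tau,p''_\tau$ such that
\begin{enumerate}
\item $t_\tau(p_\tau)=1$, and $t_\sigma(p_\tau)=1$ only if $\sigma\preceq\tau$;
\item $p'_\tau$ differs from $p_\tau$ only in one data input, $p''_\tau$ differs from $p_\tau$ only in the guard of $u$, and $t_\tau(p'_\tau)=t_\tau(p''_\tau)=0$.
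\end{enumerate}
\end{lem}

\begin{proof}
Call a conditional \emph{outer} if it properly contains $u$. Call it \emph{active} if it writes $\ell$ and is not outer. Let each outer conditional select the branch that does not contain $u$. Let each active conditional select a branch that writes $\ell$. Set the remaining guards to $0$.

For active $u'$, the source of $t_{u',\ell}$ is the variable of a put inside $u'$. This follows by induction on nesting, because the last top-level statement that writes $\ell$ in the selected branch is a put or a smaller active conditional.

The conditional $u$ is active. Let $x$ be the source of $t_\tau$, and complete $p_\tau$ by setting $x$ to $1$ and all other data inputs to $0$. Then $t_\tau(p_\tau)=1$.

Suppose $t_{u',\ell'}(p_\tau)=1$. Its source is $x$, so $\ell'=\ell$. If $u'$ were outer, the put of $x$ would lie in its unselected branch and could not be the source. So $u'$ is active and contains that put, as $u$ does. Two conditionals containing a common put are nested, and $u'$ is not outer. This proves conclusion 1.

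Obtain $p'_\tau$ by setting $x$ to $0$. Obtain $p''_\tau$ by flipping the guard of $u$, after which the put of $x$ lies in the unselected branch. Both changes make $t_\tau=0$, which is conclusion 2.
\end{proof}

Let $\Omega$ consist of $\zero$ and all the inputs $p_\tau,p'_\tau,p''_\tau$. Then $|\Omega|\le3M+1$.

\subsection{No Variable Serves Two Merges}

Consider a joint summary and a set $R$ of copies. Let $\Omega^R$ be the set of inputs that give each copy in $R$ a member of $\Omega$ and every other copy $\zero$. For $r\in R$, let $t^r_\tau$ be the function $t_\tau$ of copy $r$. Let $p^r_\tau$ give $p_\tau$ to copy $r$ and $\zero$ to all others.

A literal \emph{certifies} the pair $(r,\tau)$ if it is true at $p^r_\tau$ and false at every member of $\Omega^R$ where $t^r_\tau=0$.

\begin{lem}[Certifying Variables are Distinct]\label{lem:count}
No input literal certifies a pair. The two literals of a non-input variable together certify at most one pair.
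\end{lem}

\begin{proof}
The inputs $p'_\tau$ and $p''_\tau$ differ from $p_\tau$ in different single bits. So an input literal true at $p^r_\tau$ stays true when copy $r$ is changed to one of them, and it does not certify $(r,\tau)$.

A certifying literal is false when all copies receive $\zero$. Thus at most one literal $L$ of a variable certifies anything. Suppose $L$ certifies both $(r,\tau)$ and $(r',\sigma)$. Since $L$ is true at $p^r_\tau$, we have $t^{r'}_\sigma(p^r_\tau)=1$. This forces $r'=r$ and, by Lemma~\ref{lem:isolate}, $\sigma\preceq\tau$. By symmetry $\tau\preceq\sigma$, so the pairs are equal.
\end{proof}

\section{Lower Bounds for Smaller Summaries}\label{sec:bounds}

\subsection{Saving One Variable is Exponentially Costly}

\begin{thm}[Exact Lower Bound]\label{thm:main}
Let a field-update region have size $n$ and $M$ merges. Let $N\ge2$ and $k\ge2N^4$. There is a query $C$ of size $(nN)^{O(1)}$ such that
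\[
\Res(J^k\wedge C)\le(nN)^{O(1)},
\]
while every summary $E$ of cost less than $M$ satisfies
\[
\Res(E^k\wedge C)\ge\exp\bigl(N/(36M)\bigr).
\]
The constants in the exponents $O(1)$ are absolute.
\end{thm}

\begin{proof}
For each merge $\tau$, form a probe family for $\Gamma=J$ whose blocks are single copies. Every probe uses the literal $t_\tau$, the input $p_\tau$, and the set
\[
Z=\{x\in\Omega:\ t_\tau(x)=0\}.
\]
We may take $D=3M$. Let $C_\tau$ be the query of this family. With new variables $e_\tau$, let $C$ consist of the clause $\bigvee_\tau e_\tau$ and the clauses $\neg e_\tau\vee A$ for all $\tau$ and all $A\in C_\tau$.

By Lemma~\ref{lem:easy} and (R2), each $\neg e_\tau$ has a derivation of length $(nN)^{O(1)}$ from $J^k\wedge C$. Another $M$ steps give the empty clause.

Now let $E$ have cost less than $M$. By Lemma~\ref{lem:count}, applied to a single copy, some merge $\tau$ is certified by no literal of $E$. Thus every literal true at $p_\tau$ is true at some member of $Z$. This gives (B2) for $E^k$ and the family of $\tau$, and (B1) is immediate. Setting $e_\tau=1$ and all other $e_\sigma=0$ turns $C$ into $C_\tau$. The lower bound follows from (R1) and Lemma~\ref{lem:hard}.
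\end{proof}

\subsection{Local Sharing Between Instantiations Saves No Constant Fraction}

An executor might encode different visits differently, or let one variable describe several visits. The next theorem covers both possibilities. Here the query is chosen after the summary.

\begin{thm}[Lower Bound for Joint Summaries]\label{thm:joint}
Let a field-update region have size $n$ and $M$ merges. Let $0<\varepsilon<1$, $q\ge1$, $N\ge2$ and
\[
k\ge32\,q^6M^3N^4/\varepsilon^4 .
\]
For every $q$-local joint summary $E$ of $k$ copies with cost at most $(1-\varepsilon)kM$, there is a query $C$ of size $(nk)^{O(1)}$ with
\[
\Res(J^k\wedge C)\le(nk)^{O(1)}\qquad\text{and}\qquad
\Res(E\wedge C)\ge\exp\bigl(\varepsilon N/(60qM)\bigr).
\]
For a fixed region, fixed $\varepsilon$ and $q\le k^{1/20}$, the largest admissible $N$ gives $\exp(\Omega(k^{1/8}))$.
\end{thm}

\begin{proof}
We find many uncertified pairs whose copies are far apart, and make each into a probe.

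\emph{Uncertified pairs.} The \emph{load} of a copy is the number of non-input variables that depend on it. The loads sum to at most $qkM$. Put $h=2qM/\varepsilon$, and let $R$ be the set of copies of load at most $h$. Then $|R|\ge(1-\varepsilon/2)k$.

By Lemma~\ref{lem:count}, at most $(1-\varepsilon)kM$ of the $|R|M$ pairs $(r,\tau)$ are certified. So at least $\varepsilon kM/2$ are not, and at least $\varepsilon k/2$ copies in $R$ belong to an uncertified pair.

\emph{Blocks.} Join two copies in $R$ when some variable depends on both. A closed neighborhood in this graph has at most $1+h(q-1)\le hq$ members, so a ball of radius three has at most $(hq)^3$. Greedily choose copies that belong to uncertified pairs and have pairwise distance at least four. We obtain at least
\[
\frac{\varepsilon k}{2(hq)^3}=\frac{\varepsilon^4k}{16q^6M^3}\ge2N^4
\]
of them. Keep $2N^4$, with uncertified pairs $(r_i,\tau_i)$, and let $B_i$ be the closed neighborhood of $r_i$. These blocks are disjoint, and no edge joins two of them. This gives (B1).

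\emph{Probes.} Let $t_i=t^{r_i}_{\tau_i}$, and let $p_i$ be the restriction of $p^{r_i}_{\tau_i}$ to $B_i$. Start $Z_i$ with the three assignments that give $\zero$, $p'_{\tau_i}$ or $p''_{\tau_i}$ to $r_i$ and $\zero$ to the rest of the block. The first establishes (B2) for literals that do not depend on $r_i$. The other two establish it for input literals of $r_i$.

At most $h$ non-input variables depend on $r_i$. For each, let $L$ be its literal that is true at $p_i$. Since $L$ does not certify $(r_i,\tau_i)$, it is true at some member of $\Omega^R$ where $t_i=0$. Add the restriction of this member to $B_i$ to the set $Z_i$. The literal $L$ is true at this restriction, since it depends only on $B_i$ and on copies outside $R$, which receive $\zero$ throughout. Now (B2) holds for all literals.

Thus $E$ is blind to a probe family with $D=h+3\le5qM/\varepsilon$. Since $N,D\le k$, Lemmas~\ref{lem:easy} and~\ref{lem:hard} give the two bounds. For the last claim, the largest admissible $N$ is $\Theta(k^{1/4}q^{-3/2})$, so $N/q=\Omega(k^{1/8})$.
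\end{proof}

\subsection{The Covering Criterion is Exact}

The following theorem uses nothing about fields. It holds for encodings of any Boolean function with one or more outputs.

\begin{thm}[Replacement Criterion]\label{thm:criterion}
Let $\Gamma$ be a circuit summary and $E$ any summary of the same region. Say that $E$ \emph{covers} $\Gamma$ if every literal of $\Gamma$, as a function of the input, is a possibly empty disjunction of literals of $E$.
\begin{enumerate}
\item If $E$ does not cover $\Gamma$, then $E$ is exponentially worse than $\Gamma$.
\item If $E$ is functional and covers $\Gamma$, there is a constant $c$, depending only on $E$ and $\Gamma$, such that $\Res(E^k\wedge C)\le c\cdot\Res(\Gamma^k\wedge C)$ for all $k$ and all queries $C$ with $\Gamma^k\wedge C$ unsatisfiable.
\end{enumerate}
\end{thm}

\begin{proof}
For conclusion 1, let $t$ be a literal of $\Gamma$ that is not such a disjunction. In particular, it differs from the disjunction of all literals of $E$ that imply it. So there is an input $p$ with $t(p)=1$ at which no true literal of $E$ implies $t$. For each literal true at $p$, choose an input at which it is true and $t=0$, and let $Z$ be the set of these inputs. Its size is at most the number of variables of $E$. Then $E^k$ is blind to the family of single-copy probes given by $t$, $p$ and $Z$. Apply Lemmas~\ref{lem:easy} and~\ref{lem:hard} with $N=\lfloor(k/2)^{1/4}\rfloor$.

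For conclusion 2, take a refutation of $\Gamma^k\wedge C$ and replace each literal $t$ of a copy of $\Gamma$ by its disjunction $t^*$. Literals of inputs, outputs and query variables are replaced by themselves, so $C$ is unchanged.

Since $E$ is functional, it implies the translation of each clause of $\Gamma$, and each clause $t^*\vee(\neg t)^*$. These therefore have derivations whose length depends only on $E$ and $\Gamma$. For the same reason, $E\wedge t^*\wedge(\neg t)^*$ is unsatisfiable and has a refutation of such a length. By (R2), this refutation simulates any resolution step on $t$. Weakenings and steps on query variables translate directly. Each line thus costs a bounded number of lines.
\end{proof}

\begin{cor}[The Merge Variables are Unique]\label{cor:unique}
Let $E$ be a summary of a field-update region that has cost at most $M$ and is not exponentially worse than $J$. Then its non-input variables, as functions of the input, are exactly the $M$ merge variables, up to negation.
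\end{cor}

\begin{proof}
By Theorem~\ref{thm:criterion}, each $t_\tau$ is a disjunction of literals of $E$. Choose among them a literal $L_\tau$ true at $p_\tau$. It certifies $\tau$. By Lemma~\ref{lem:count}, the literals $L_\tau$ belong to $M$ distinct non-input variables, which are then all the non-input variables. We show that $L_\tau$ is the only literal implying $t_\tau$, so that $L_\tau=t_\tau$.

A guard literal or a negated data input is true at some input whose data are all $0$, so it does not imply $t_\tau$. Nor does a data input $x$ imply $t_\tau$. The guards of $p_\tau$ and $p''_\tau$ give $t_\tau$ different sources, so under one of them $x$ is not the source, and we can set $x$ to $1$ and all other data to $0$. No literal $\neg L_\sigma$ implies $t_\tau$, because it is true at $\zero$.

It remains to consider $L_\sigma$ with $\sigma\ne\tau$. We use downward induction on $\preceq$. If $L_\sigma$ implies $t_\tau$, then $t_\tau(p_\sigma)=1$, so $\tau\prec\sigma$. By induction $L_\sigma=t_\sigma$. Every merge variable is true on exactly half of the inputs, since negating all data negates it. So the implication forces $t_\sigma=t_\tau$. This is impossible, because $t_\tau(p_\tau)=1$ and $t_\sigma(p_\tau)=0$.
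\end{proof}

\subsection{Scope and Limitations}

\begin{description}
\item[Queries.] The hard queries are designed for the proof and involve many instantiations. They are unsatisfiable even without the summary, whose role is to make the refutation short. We make no claim that they resemble typical verification tasks.
\item[Solvers.] The bounds concern resolution at the bit level. A solver that introduces its own definitions could rebuild the missing variables.
\item[Regions.] The exact count uses independent guards and stored values. If values are repeated, two merge variables can coincide.
\item[Joint summaries.] Theorem~\ref{thm:joint} needs locality. We do not know whether it holds when a variable may depend on all instantiations.
\end{description}

\section{Case Study: Replacing Field SSA by Predication}\label{sec:case}

Predication~\cite{allen,cbmc} gives each branch a gate $g$ for its path condition. It scans the puts in textual order and, for a put of $x$ to $\ell$ under $g$, replaces $P(\ell)$ by a new gate $\gamma(g,x,P(\ell))$. Each location ends with the value of its last executed put, or its initial value if there is none. The cost is at most $2n$, so Theorem~\ref{thm:main} applies whenever $M>2n$.

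For an explicit example, nest $d\ge2$ conditionals with guards $c_1,\dots,c_d$ and empty else-branches. In the innermost branch, write $x_1,\dots,x_m$ to distinct locations with initial values $o_1,\dots,o_m$. Then $n=d+m$ and $M=dm$. The predicated summary $E$ has cost $d-1+m$. With $a_1$ standing for $c_1$, its gates are
\[
a_i=a_{i-1}\wedge c_i\quad(2\le i\le d),\qquad y_j=\gamma(a_d,x_j,o_j)\quad(1\le j\le m).
\]

Encode each gate by all its prime implicates. Then $E$ is propagation complete: from any partial assignment, unit propagation finds a conflict or derives every implied literal. Indeed, at a conflict-free fixpoint each gate equation is satisfiable and admits either value of any one of its unassigned variables. The incidence graph of equations and variables is a tree, so either value of an unassigned variable extends outward to a satisfying assignment.

Nevertheless, $E$ is exponentially worse than $J$. Let $t$ be the merge variable of the first location at the second conditional. Let $p$ set $c_1=0$, all other guards to $1$, $x_1=1$, and all other data to $0$. Then $t(p)=1$. Changing either $x_1$ or $c_2$ to $0$ makes $t=0$ and changes no gate of $E$. These two inputs satisfy (B2) with $D=2$. Hence a query about $2N^4$ copies has a refutation of length $(nN)^{O(1)}$ with $J$, and needs length $\exp(N/24)$ with $E$.

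The comparison also goes the other way. No literal of $J$ implies $c_1\wedge c_2$: input literals do not, and a merge variable takes either value under any guards if all data have that value. So $J$ does not cover $E$, and by Theorem~\ref{thm:criterion} it is exponentially worse than $E$ on other queries. The circuit containing the gates of both summaries covers both.

\section{Conclusion}

For field-update regions, soundness allows the number of variables introduced by Field SSA to fall from quadratic to linear. If a replacement summary must also preserve polynomial-length resolution refutations under repeated instantiation, the number cannot fall at all, and Field SSA's variables are the only way to attain it, up to negation. Any smaller summary of such a region therefore loses exponentially on some queries.

\end{document}
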